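# Super-Efficient Monte Carlo Integration With Rejections

Claude

*Autonomous unpublished manuscript*

We study how fast a normalizing constant can be estimated from Metropolis-Hastings output in the likelihood approach, where the baseline measure is treated as unknown. Rates faster than $n^{-1/2}$ occur for samplers that never reject, and Tan (2006) asked whether they exist in general. We attach to every sampler and target a modulus that bounds the error of all estimators from below, in a local minimax sense. For geometrically ergodic chains with normal proposals of fixed covariance and exponential tails, one tuning-free estimator attains this bound up to logarithmic factors. It is importance sampling with respect to the maximum likelihood mixture of the proposal densities. For geometrically ergodic chains whose proposals have bounded density ratios and polynomial covering numbers, a regression estimator does the same. In both classes the rate is $n^{-1}$, up to logarithms, whenever the target is a mixture of the proposals with bounded weights, however frequent the rejections. For some other samplers no super-efficient estimator exists.

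**Key Words:** Importance sampling; Metropolis-Hastings sampling; Modulus of continuity; Nonparametric maximum likelihood; Normalizing constant; Super-efficiency.

## 1. INTRODUCTION

Marginal likelihoods and partition functions are integrals that usually have to be computed by simulation. Let $q\ge0$ be a function on $\mathcal X$ with $0<Z=\int q\,d\mu_0<\infty$, and put $p=q/Z$. A Metropolis-Hastings sampler with proposal densities $\rho(\cdot;x)$ repeats two steps:

- *Draw $y_i$ from $\rho(\cdot;x_{i-1})$;*
- *set $x_i=y_i$ with probability $1\wedge\{q(y_i)\rho(x_{i-1};y_i)/[q(x_{i-1})\rho(y_i;x_{i-1})]\}$, and $x_i=x_{i-1}$ otherwise.*

Kong et al. (2003) proposed regarding the baseline measure as an unknown parameter, so that an estimator needs only function values at the sampled points. For Metropolis-Hastings output, Tan (2006) obtained in this way the estimator

$$\tilde Z=\sum_{i=1}^n\frac{q(y_i)}{\sum_{j=1}^n\rho(y_i;x_{j-1})}.\tag{1.1}$$

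Its denominator, divided by $n$, converges to the stationary density of the proposals,

$$\bar\rho(y)=\int\rho(y;x)p(x)\,d\mu_0(x).$$

If nothing is ever rejected, then $\bar\rho=p$, the weights become constant, and the error can be of order $n^{-1}$ (Kong et al. 2003; Tan 2008). With rejections this mechanism generally fails. Tan (2006, sec. 3) left open whether some estimator is still *super-efficient*, that is, has error of smaller order than $n^{-1/2}$.

We replace the equal mixing weights in (1.1) by fitted ones. Let $\hat\rho$ maximize $\prod_i\hat\rho(y_i)$ over all mixtures of the proposal densities, and define

$$\hat Z=\frac1n\sum_{i=1}^n\frac{q(y_i)}{\hat\rho(y_i)}.\tag{1.2}$$

This estimator requires no further evaluations of $q$, and it ignores which proposals were accepted. Our results are expressed through a modulus $\omega(t)$, which depends on the sampler and the target.

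1. For every sampler, no estimator improves on the order $\omega(1/n)$, even if told that the baseline measure is one of two given measures (Theorem 2).
2. For geometrically ergodic chains with normal proposals of fixed covariance and exponential tails, $\hat Z$ attains this order up to a power of $\log n$, whatever the target (Theorems 1 and 3). In the random walk case, $\hat Z$ is super-efficient whenever $\log q$ is smooth with polynomially bounded derivatives (Theorem 4).
3. For geometrically ergodic chains whose proposals may be discontinuous, but have bounded density ratios and polynomial covering numbers, a second estimator attains the same order up to logarithms. Here super-efficiency is possible exactly when the target lies in the closed linear span of the proposals (Theorem 5).

The closest earlier estimators use finitely many proposals. They are the regression estimator of Owen and Zhou (2000) and the constrained likelihood estimator of Tan (2004). Henmi, Yoshida, and Eguchi (2007) showed that estimating a parametric sampling density reduces the asymptotic variance. Rudolf and Sprungk (2020) and Schuster and Klebanov (2021) proved root-$n$ limit theorems for reweighted Metropolis-Hastings proposals. Block and Shetty (2026) studied sample complexity for a single proposal.

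Faster rates are known for methods that use more information about the baseline measure. These include kernel smoothing (Delyon and Portier 2016; Azaïs, Delyon, and Portier 2018), integration by parts (Oates, Girolami, and Chopin 2017), and growing lists of functions with known integrals (Portier and Segers 2019). Our lower bounds concern the setting of Tan's question, in which only the proposal densities have known integrals. They do not restrict those methods.

Section 2 gives the general bounds, and Section 3 derives rates and treats the three examples of Tan (2006). Proofs are in the Appendix.

## 2. MAXIMUM LIKELIHOOD WITH INEQUALITY CONSTRAINTS

Let $\mu_0$ be $\sigma$-finite on a standard Borel space. Let $\{\rho_\xi:\xi\in\Xi\}$ be a jointly measurable family of probability densities that contains the proposals, so that $\rho(\cdot;x)=\rho_{\xi(x)}$. We assume that $m(y)=\sup_\xi\rho_\xi(y)$ is finite and that suprema over $\Xi$ are measurable.

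Write $\rho_\nu=\int\rho_\xi\,\nu(d\xi)$. Let $\bar E$ denote expectation under $\bar\rho$, let $\|\cdot\|$ be the norm of $L^2(\bar\rho)$, and let $\hat\Gamma$ denote averaging over $y_1,\dots,y_n$. The chain starts from $x_0\sim p$. All $O_P$ and $o_P$ statements then also hold for any starting law that is absolutely continuous with respect to $p$.

### 2.1 THE ESTIMATOR

Our parameter space consists of the measures $\mu$ with

$$\int\rho_\xi\,d\mu\le1\qquad\text{for all }\xi\in\Xi.\tag{2.1}$$

Any missing proposal probability is assigned to an extra state $*$ with $q(*)=0$. Each $\mu$ thus defines a genuine Metropolis-Hastings sampler, with normalized proposals and the original acceptance rule. Until $*$ is proposed, its values of $q$ and $\rho_\xi$ are those of the original sampler.

Given $x_0$, the likelihood of a run that never proposes $*$ is proportional to $\prod_i\mu(\{y_i\})$. Let $(\hat\rho(y_i))_{i\le n}$ be the vector with the largest product of coordinates in the closed convex hull of $\{(\rho_\xi(y_i))_{i\le n}:\xi\in\Xi\}$. This is the mixture estimator of Kiefer and Wolfowitz (1956). Define

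$$\hat\mu=\frac1n\sum_{i=1}^n\frac{\delta_{y_i}}{\hat\rho(y_i)},\qquad L_n=\sum_{i=1}^n\log\frac{\hat\rho(y_i)}{\bar\rho(y_i)}.$$

Then $\hat Z=\int q\,d\hat\mu$, and $L_n$ is the log likelihood ratio of the mixture model. The first assertion below is the duality of Lindsay (1983).

**Lemma 1.** *The measure $\hat\mu$ maximizes the likelihood subject to (2.1). If*

$$p(y)=\int\rho(y;x)h(x)p(x)\,d\mu_0(x),\qquad |h|\le H,\tag{2.2}$$

*then $|\hat Z/Z-1|\le HL_n/n$ almost surely.*

A sampler without rejections satisfies (2.2) with $h\equiv1$. The lemma allows any bounded $h$, and the estimator does not need to know it.

### 2.2 UPPER AND LOWER BOUNDS

For $0<t\le1$, let $\mathcal U(t)$ be the set of functions $u$ such that

$$|u|\le1,\qquad \bar Eu^2\le t,\qquad \bar Eu\ge-t,\qquad \int u\rho_\xi\,d\mu_0\le0\ \text{ for all }\xi.$$

The measures $(1+u)\mu_0$ satisfy (2.1) and are close to $\mu_0$. Define

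$$\omega(t)=\sup_{u\in\mathcal U(t)}\Big|\int up\,d\mu_0\Big|.$$

Taking $u\equiv-t$, and rescaling $u$, give

$$\omega(t)\ge t,\qquad \omega(ct)\le c\,\omega(t)\quad(1\le c\le 1/t).\tag{2.3}$$

Under (2.2), $\omega(t)\le Ht$. Moduli of this kind go back to Donoho and Liu (1991), and Cai and Low (2015) used them as benchmarks for individual problems. As in Juditsky and Nemirovski (2009), convex duality links the lower bound to an upper bound.

**Lemma 2.** *For each sign, consider all representations*

$$\pm p=\rho_\nu-\lambda\bar\rho+e\bar\rho+g\tag{2.4}$$

*with $\nu\ge0$ finitely supported, $\lambda\ge0$, $e\in L^2(\bar\rho)$, and $g\in L^1(\mu_0)$. Then*

$$\omega(t)=\max_\pm\ \inf\Big\{\lambda t+\sqrt t\,\|e\|+\int|g|\,d\mu_0\Big\}.$$

Let $\beta(k)$ be the mean, over $x_0\sim p$, of the total variation distance between the law of $x_k$ given $x_0$ and the target.

**Theorem 1.** *Assume that $p\le A\bar\rho$. For every integer $b\ge1$, every $t\in[b/n,1]$, and every $s>0$,*

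$$\mathrm{pr}\{|\hat Z/Z-1|>s\,\omega(t)\}\le\mathrm{pr}(L_n>nt)+n\beta(b-1)+\frac{16A}{s}.$$

**Theorem 2.** *For every sampler and every $n$, there is a measure $\mu_1$ satisfying (2.1), with $|d\mu_1/d\mu_0-1|\le1/20$, such that every function $T$ of the run $(x_0,y_1,x_1,\dots,y_n,x_n)$ obeys*

$$\max_{j=0,1}\ \mathrm{pr}_j\Big\{\Big|T-\int q\,d\mu_j\Big|\ge\frac{Z\,\omega(1/n)}{50}\Big\}\ge\frac25.$$

*Here $\mathrm{pr}_j$ is the law of the stationary run under $\mu_j$. The function $T$ may depend on $q$, on the proposal family, and on the pair $(\mu_0,\mu_1)$.*

We use three known properties of a geometrically ergodic Metropolis-Hastings chain whose target is not a point mass.

- The coefficients $\beta(k)$ decay geometrically (Nummelin and Tuominen 1982).
- The transition operator has norm $1-\gamma<1$ on the mean-zero functions of $L^2(p)$ (Roberts and Rosenthal 1997).
- The probability $a(y)$ of accepting a move from $y$ is essentially bounded away from zero (Roberts and Tweedie 1996).

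Detailed balance gives $\bar\rho(y)\ge p(y)a(y)$, which extends the inequality behind Theorem 3 of Tan (2006). Thus geometric ergodicity implies the assumption of Theorem 1, and we may take $b=O(\log n)$. By (2.3), the two theorems then differ by at most a factor of the order of $L_n+\log n$.

### 2.3 SAMPLERS WITHOUT SUPER-EFFICIENCY

**Lemma 3.** *Suppose that $|u_0|\le1$, that $\int u_0\rho_\xi\,d\mu_0=0$ for all $\xi$, and that $\int u_0p\,d\mu_0\ne0$. Then $\omega(t)\ge c\sqrt t$ for some $c>0$. Moreover, no estimator has error $o_P(n^{-1/2})$ under all of the measures $(1+su_0)\mu_0$, $|s|\le1/2$.*

For an independence sampler with $p\le A\rho$ and $p\ne\rho$, take $u_0=(p/\rho-1)/A$. For a standard normal target with proposals uniform on $(x-a,x+a)$, take $u_0(y)=\cos(\pi y/a)$. Read as a question about all samplers, Tan's question therefore has a negative answer. We next give large classes for which the answer is positive.

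## 3. RATES OF CONVERGENCE

### 3.1 NORMAL PROPOSALS

Let $\mathcal X=\Xi=\mathbb R^d$, let $\mu_0$ be Lebesgue measure, and let $\rho_\xi$ be the normal density with mean $\xi$ and a fixed covariance $\Sigma$. The map $\xi(x)$ is arbitrary, so random walk, Langevin, and autoregressive proposals are included.

**Theorem 3.** *Assume that the chain is geometrically ergodic and that $\bar Ee^{c|y|}<\infty$ for some $c>0$. Put $\ell_n=(\log n)^{2d+2}$. Then $L_n=O_P(\ell_n)$ and*

$$\hat Z/Z-1=O_P\{\omega(\ell_n/n)\}=O_P\{\ell_n\,\omega(1/n)\}.$$

No smoothness of the target is assumed. The next result evaluates the modulus.

**Theorem 4.** *Consider the random walk $\xi(x)=x$.*

*(a) If $p$ is the convolution of a probability measure with $N(0,S)$, and $S-\Sigma$ is positive definite, then $\omega(t)\le t\,\{\det S/\det(S-\Sigma)\}^{1/2}$.*

*(b) If $p(x)\le Ce^{-c|x|}$, and $\log p$ is infinitely differentiable with every derivative of at most polynomial growth, then $\omega(t)=O\{\sqrt t\,(\log 1/t)^{-a}\}$ as $t\to0$, for every $a>0$.*

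*(c) If $\zeta^\top\Sigma\zeta=\log(1/t)$, then $2\omega(t)\ge\sqrt t\,|E_pe^{i\zeta^\top x}|-t$.*

Under the conditions of Theorem 3, the relative error of $\hat Z$ is therefore $O_P(\ell_n/n)$ in case (a). In case (b) it is $o_P\{n^{-1/2}(\log n)^{-a}\}$ for every $a$.

### 3.2 PROPOSALS WITH BOUNDED RATIOS

For discontinuous proposals $L_n$ may be large, so we use a different estimator. Assume that $m\le B\bar\rho$. Assume also that indices $\xi_1,\dots,\xi_M$ are given, with $M\ge3$ and $\log M=O(\log n)$, such that every $\rho_\xi/\bar\rho$ is within $n^{-1/2}$ of some $\rho_{\xi_j}/\bar\rho$ in $L^2(\bar\rho)$. Take three blocks of $N=\lfloor n/4\rfloor$ consecutive iterations, separated by at least $n/10$ iterations.

From the first block keep every $b$th proposal, where $b=\lceil(\log n)^2\rceil$. For the kept proposals, put $z_i=q(y_i)/m(y_i)$ and $a_i=(\rho_{\xi_j}(y_i)/m(y_i))_{j\le M}$. We regress $z_i$ on $a_i$ by the $p$-norm algorithm of Kivinen, Warmuth, and Hassibi (2006). With $k=2\log M$, $\Phi(v)=\frac12|v|_k^2$, and $v_1=0$, let

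$$\theta_i=\nabla\Phi(v_i),\qquad v_{i+1}=v_i+\frac{z_i-\theta_i^\top a_i}{3k}\,a_i.$$

Let $\bar\theta$ be the average of the $\theta_i$, viewed as a signed measure on $\{\xi_j\}$. Let $\tilde\rho$ be the average of the proposal densities used in the second block. Define

$$\check Z=\sum_{j=1}^M\bar\theta_j+\frac1N\sum_{i\in\text{block 3}}\frac{q(y_i)-\rho_{\bar\theta}(y_i)}{\tilde\rho(y_i)},$$

omitting terms with zero denominator. For a signed measure $\nu$ with total variation $|\nu|$, put $\Delta(\nu)=\|(p-\rho_\nu)/\bar\rho\|$, and let

$$\kappa(t)=\inf_\nu\{\sqrt t\,\Delta(\nu)+t|\nu|\}.$$

**Theorem 5.** *Assume the above conditions and geometric ergodicity, and enlarge $B$ so that $p\le B\bar\rho$. Then $\kappa(t)\le11B\,\omega(t)$ and*

$$\check Z/Z-1=O_P\Big[\inf_\nu\Big\{\frac{\Delta(\nu)}{\sqrt n}+\frac{(\log n)^{3/2}|\nu|}{n}\Big\}\Big]=O_P\{(\log n)^{3/2}\kappa(1/n)\}.$$

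*If $p/\bar\rho$ lies in the closed linear span of $\{\rho_\xi/\bar\rho\}$ in $L^2(\bar\rho)$, then $\check Z$ is super-efficient. Otherwise $\omega(t)\ge c\sqrt t$ for some $c>0$.*

### 3.3 EXAMPLES

The three examples of Tan (2006, sec. 3.3) all admit super-efficient estimators, with three different kinds of rate. The targets in Sections 3.3.1 and 3.3.2 are strongly log-concave and $\log p$ has a bounded Hessian, so the random walk sampler is geometrically ergodic (Jarner and Hansen 2000).

#### 3.3.1 Normal Target

Let $p$ be $N(0,V)$, and use a random walk with $\Sigma=\sigma^2V$. If $\sigma<1$, Theorem 4(a) gives the rate $n^{-1}$ up to logarithms. This fails for $\sigma>1$.

**Lemma 4.** *If $\sigma>1$, there is $c>0$ such that $\frac14t^{1/2+1/(2\sigma^2)}\le\omega(t)\le t^{1/2+c}$ for all small $t$.*

For Tan's choice $\sigma=1.5$, the estimator $\hat Z$ gains a power of $n$ over the usual rate, while the lower bound of Theorem 2 is at least of order $n^{-13/18}$.

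#### 3.3.2 Logit and Probit Regression

The logit posterior with a normal prior satisfies Theorem 4(b). Hence $\hat Z$ is super-efficient for every $\Sigma$. No power of $n$ can be gained, however. If $\omega(t)=O(t^{1/2+c})$ with $c>0$, then Theorem 4(c) gives the characteristic function Gaussian decay, so $q$ extends to an entire function. This is false, because the logistic factors have complex poles.

The probit posterior with design matrix $X$ and normal prior of covariance $S_0$ is a normal location mixture with covariance $S=(X^\top X+S_0^{-1})^{-1}$ (Albert and Chib 1993). A random walk sampler with $S-\Sigma$ positive definite thus yields the rate $n^{-1}$ up to logarithms, although it never simulates the latent variables.

#### 3.3.3 Nonlinear Regression

Here $q$ is smooth and positive on $[0,60]\times[0,6]$. The proposal is uniform on a box with half-widths $10$ and $3$, intersected with that rectangle. The Metropolis-Hastings chain is uniformly ergodic and $\bar\rho$ is bounded below. A grid with $M=O(n^2)$ meets the conditions of Section 3.2.

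In each coordinate, the side length $D$ is a multiple of the full proposal width. For any $s$, one of $(0,s)$ and $(s,D)$ can therefore be tiled by proposal intervals, and so can $(0,D)$. It follows that the indicator of each rectangle $(0,s_1)\times(0,s_2)$ is, almost everywhere, a signed mixture of proposals with uniformly bounded total variation. Integrating derivatives expresses $q$ as a signed mixture of these indicators with finite total variation. Hence $\kappa(t)=O(t)$, and $\check Z$ has relative error $O_P\{(\log n)^{3/2}/n\}$.

## 4. SUMMARY

Super-efficiency does not require the absence of rejections. It depends on how well the target can be represented by mixtures of the proposals. The modulus $\omega$ measures this and gives a lower bound for every sampler. In the two classes of Section 3, the bound is attained target by target, up to logarithmic factors. For normal proposals it is attained by the maximum likelihood estimator of the baseline measure.

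We have not removed the logarithmic factors, and the one in Theorem 3 grows quickly with the dimension. Outside the two classes, our bounds can differ by the order of $L_n+\log n$ even for geometrically ergodic chains. Finally, the rates count iterations of the sampler and do not include the cost of fitting the mixture.

## APPENDIX

We use two standard tools. The first is the minimax theorem (Fan 1953). If $F(u,v)$ is concave and upper semicontinuous in $u$ on a compact convex set, and convex in $v$ on a convex set, then $\max_u\inf_vF=\inf_v\max_uF$.

The second is a coupling. Split the iterations into residue classes modulo $b$. Within a class of size $n'$, the pairs $(x_{i-1},y_i)$ are within total variation distance $n'\beta(b-1)$ of independent pairs. Coupling each class separately gives a sequence that is iid within each class and equals the original with probability at least $1-n\beta(b-1)$.

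**Proof of Lemma 1:** The closed convex hull is compact and contains $(\bar\rho(y_i))_i$, whose coordinates are almost surely positive. The maximizer therefore exists and is unique. Differentiating toward any vector $v$ of the hull gives

$$\frac1n\sum_i v_i/\hat\rho(y_i)\le1.\tag{A.1}$$

Thus $\hat\mu$ satisfies (2.1). For another feasible $\mu$, let $\mu_i$ be its mass at $y_i$, shared equally among ties. Then $\sum_i\mu_i\hat\rho(y_i)\le1$, and the inequality between arithmetic and geometric means gives $\prod_i\mu_i\le\prod_i\{n\hat\rho(y_i)\}^{-1}$.

Put $r=\bar\rho/\hat\rho$ on the sample. By definition,

$$(1-\hat\Gamma r)+\hat\Gamma(r-1-\log r)=L_n/n.\tag{A.2}$$

Both terms are nonnegative, the first by (A.1). The slack $\epsilon(x)=1-\int\rho(y;x)\,d\hat\mu(y)$ is nonnegative, and $E_p\epsilon=1-\hat\Gamma r\le L_n/n$. Under (2.2) we have $E_ph=1$, so $1-\hat Z/Z=E_p(h\epsilon)$. $\square$

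**Proof of Lemma 2:** Apply the minimax theorem to

$$\int u\,(\pm p-\rho_\nu+\lambda\bar\rho-e\bar\rho)\,d\mu_0+\lambda t+\sqrt t\,\|e\|,$$

with $u$ in the weak-star compact unit ball of $L^\infty(\mu_0)$. The infimum over $(\nu,\lambda,e)$ equals $\pm\int up\,d\mu_0$ if $u\in\mathcal U(t)$, and $-\infty$ otherwise. The maximum of the integral over $u$ is $\int|g|\,d\mu_0$. $\square$

**Proof of Theorem 1:** Fix a sign, and choose (2.4) so that $\lambda t+\sqrt t\|e\|+\int|g|\,d\mu_0\le2\omega(t)$. On $\{\bar\rho>0\}$ put $f=e+g/\bar\rho$. Then (2.4) gives $f\le A+\lambda$. Integrate (2.4) against $\hat\mu$ and against $\mu_0$, and subtract. Since $\hat\mu$ satisfies (2.1) and $\nu\ge0$,

$$\pm(\hat Z/Z-1)\le\lambda(1-\hat\Gamma r)+\hat\Gamma\{(r-1)f\}+\hat\Gamma f-\bar Ee-\int g\,d\mu_0.$$

Write $r-1=v+(r-2)_+$, where $v=(r\wedge2)-1\in[-1,1]$. Elementary calculus gives $r-1-\log r\ge v^2/4+(r-2)_+/2$. On the event $L_n\le nt$, (A.2) therefore yields

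$$1-\hat\Gamma r\le t,\qquad\hat\Gamma v^2\le4t,\qquad\hat\Gamma(r-2)_+\le2t.$$

On this event, by the Cauchy-Schwarz inequality, $\pm(\hat Z/Z-1)$ is at most

$$3\lambda t+2At+2(t\,\hat\Gamma e^2)^{1/2}+|\hat\Gamma e-\bar Ee|+2\hat\Gamma(|g|/\bar\rho)+\int|g|\,d\mu_0.\tag{A.3}$$

Evaluate (A.3) on the coupled sequence. Summing over the $b$ classes gives $E|\hat\Gamma e-\bar Ee|\le\sqrt{b/n}\,\|e\|\le\sqrt t\,\|e\|$. The expectation of (A.3) is thus at most $6\omega(t)+2At\le8A\omega(t)$, by (2.3) and $A\ge1$. Apply Markov's inequality for each sign, and add the probabilities that $L_n>nt$ and that the coupling fails. $\square$

**Proof of Theorem 2 and Lemma 3:** Suppose that $|v|\le1/2$ and that $\mu_1=(1+v)\mu_0$ satisfies (2.1). The acceptance rule is the same under both measures. The chain rule for Kullback-Leibler divergence and the inequality $-\log(1+v)\le-v+v^2$ give

$$\begin{aligned}\mathrm{KL}(\mathrm{pr}_0\,\|\,\mathrm{pr}_1)&=\log(1+E_pv)-E_p\log(1+v)-n\bar E\log(1+v)\\&\le E_pv^2+n(\bar Ev^2-\bar Ev).\end{aligned}\tag{A.4}$$

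Choose $u\in\mathcal U(1/n)$ with $|\int up\,d\mu_0|>0.8\,\omega(1/n)$, and let $v=u/20$. Then (A.4) is at most $0.055$, so the total variation distance is below $1/6$ by Pinsker's inequality. The two integrals of $q$ differ by more than $Z\omega(1/n)/25$. The two error probabilities in Theorem 2 therefore sum to at least $5/6$.

For Lemma 3, note first that $\sqrt t\,u_0\in\mathcal U(t)$. Next apply (A.4) to the measures indexed by $s$ and $s+\delta$, where $\delta=1/(20\sqrt n)$. Here $v=\delta u_0/(1+su_0)$ has mean zero under every proposal, so the divergence is at most $4(n+1)\delta^2\le0.02$. The integrals of $q$ differ by a fixed multiple of $n^{-1/2}$.

Let $\pi_n(s)$ be the probability under $s$ of an error of at least $c\,n^{-1/2}$. For small $c>0$, we obtain $\pi_n(s)+\pi_n(s+\delta)\ge5/6$. Hence $\int_{-1/2}^{1/2}\pi_n(s)\,ds$ is bounded away from zero. By dominated convergence, $\pi_n(s)$ cannot tend to zero for every $s$. $\square$

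**Proof of Theorem 3:** After a linear change of variables, $\Sigma=I$. With $R=C\log n$ and $C$ large, all $y_i$ lie in $Q=[-R,R]^d$ with probability tending to one. Projecting $\xi$ onto $Q$ does not decrease $\rho_\xi$ on $Q$. It therefore suffices to consider probability measures $\nu$ on $Q$.

We use a finite-dimensional approximation, as in Ghosal and van der Vaart (2001). Let $\epsilon=1/\{n(2R)^d\}$ and $k=\lceil15dR^2\rceil$. For $0\le s\le2dR^2$, the Taylor polynomial of $\exp(-s)$ of degree $k-1$ has error at most $s^k/k!\le\exp(-k)$, which is below $\epsilon$ for large $n$. Thus every $\rho_\nu$ is uniformly within $\epsilon$, on $Q$, of a polynomial of degree at most $2k$.

These polynomials are bounded by $2$ on $Q$ and lie in a space of dimension at most $(2k+1)^d$. Cover them by a uniform $\epsilon$-net and add $2\epsilon$ to each element. This produces $J$ nonnegative functions $G$ on $Q$, with $\log J=O\{(\log n)^{2d+1}\}$ and $\int_QG\le1+4/n$, such that each $\rho_\nu$ is dominated on $Q$ by one of them. Set $G=0$ off $Q$.

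Choose $b=O(\log n)$ with $n\beta(b-1)\to0$. Over one class of the coupled sequence, $\prod_iG(y_i)/\bar\rho(y_i)$ has expectation at most $\exp(4)$. By Markov's inequality, all $bJ$ such products are below $Jn$ with probability tending to one. Hence $L_n\le b\log(Jn)\le C'\ell_n$ with probability tending to one. Apply Theorem 1 with $t=C'\ell_n/n$, and use (2.3). $\square$

**Proof of Theorem 4:** (a) Write $p=\pi*N(0,S)$. Then (2.2) holds with $hp=\pi*N(0,S-\Sigma)$. The $N(0,S-\Sigma)$ density is at most $\{\det S/\det(S-\Sigma)\}^{1/2}$ times the $N(0,S)$ density, which bounds $h$.

(b) Take $\Sigma=I$, and let $\phi$ be the standard normal density. For $u\in\mathcal U(t)$ put $g=u*\phi$. Then $g\le0$ and $E_p|g|=-\bar Eu\le t$.

Let $\{\psi_j:j\in\mathbb Z^d\}$ be a smooth partition of unity formed by translates of one function, with $\psi_j$ supported in $j+[-1,1]^d$. Let $a_j$ maximize $p$ on this cube, and put $p_j=p(a_j)$. There are $\delta_j\in(0,1]$, with $1/\delta_j$ polynomially bounded in $|j|$, such that $p\ge p_j/2$ on $Q_j=a_j+[-\delta_j,\delta_j]^d$. Put $m_j=p_j(2\delta_j)^d/2$.

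The average of $|g|$ over $Q_j$ is at most $t/m_j$. Jensen's inequality over $Q_j$ gives $\bar\rho\ge\exp(-d/2)\,m_j\phi(\cdot-a_j)$. Expand $u$ in the Hermite polynomials that are orthonormal for $\phi(\cdot-a_j)$. Its coefficients satisfy

$$\sum_\alpha u_\alpha^2\le Ct/m_j,\qquad g(a_j+z)=\sum_\alpha u_\alpha z^\alpha/\sqrt{\alpha!}.$$

For $k\ge1$, the Cauchy-Schwarz inequality bounds the terms of degree above $2k$ on $Q_j$ by $C^k\delta_j^{2k}[t/\{m_j(2k)!\}]^{1/2}$. Each coefficient of a polynomial of degree at most $2k$ is bounded by $C^k$ times its mean absolute value on $[-1,1]^d$, as a Legendre expansion shows. Rescaling to $Q_j$ and using $(2k)!\ge(k!)^2$, we obtain

$$|u_\alpha|\le C^k\Big\{\sqrt{k!}\,\delta_j^{-k}\frac{t}{m_j}+\Big(\frac{t}{m_jk!}\Big)^{1/2}\Big\},\qquad|\alpha|\le k.\tag{A.5}$$

Fix an integer $s\ge1$. Below, $W_j$ denotes factors that are polynomially bounded in $|j|$ and do not depend on $k$ or $t$. The function $f_j=\psi_jp/\phi(\cdot-a_j)$ is supported within a bounded distance of $a_j$, and its derivatives up to order $2s$ are bounded by $p_jW_j$. Applying the Ornstein-Uhlenbeck operator $s$ times shows that its Hermite coefficients satisfy $\sum_\alpha(1+|\alpha|)^{2s}f_{j\alpha}^2\le p_j^2W_j$. Splitting at degree $k$ and using (A.5),

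$$\Big|\int\psi_jpu\,dy\Big|=\Big|\sum_\alpha f_{j\alpha}u_\alpha\Big|\le W_j\big\{C^k\sqrt{k!}\,\delta_j^{-k}t+k^{-s}\sqrt{tp_j}\big\}.$$

Let $\ell=\log(1/t)$ and $k=\lceil\sqrt\ell\rceil$, and sum over $|j|\le\ell^2$. The first terms total at most $t\exp\{O(\sqrt\ell\log\ell)\}=O(t^{3/4})$. The second terms total $O(\sqrt t\,\ell^{-s/2})$, because $p_j$ decays exponentially. The remaining $j$ contribute $O(t)$, because $|u|\le1$. Since $s$ is arbitrary, (b) follows.

(c) Take $u(y)=\frac12\{\sqrt t\cos(\zeta^\top y-\vartheta)-t\}$. Then $|u|\le\sqrt t$ and $\int u\rho_\xi\,dy=\frac t2\{\cos(\zeta^\top\xi-\vartheta)-1\}\in[-t,0]$. Thus $u\in\mathcal U(t)$. Let $\vartheta$ be the argument of $E_pe^{i\zeta^\top x}$. $\square$

**Proof of Theorem 5:** We first compare the moduli. The minimax theorem on a ball of $L^2(\bar\rho)$ gives a function $u$ with

$$\|u\|\le\sqrt t,\qquad \sup_\xi\Big|\int u\rho_\xi\,d\mu_0\Big|\le t,\qquad\int up\,d\mu_0=\kappa(t).$$

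Let $u'$ be $u$ clipped to $[-1,1]$. Since $\bar E|u-u'|\le t$, clipping changes each of these integrals by at most $Bt$. It follows that $(u'-4Bt)/(6B)\in\mathcal U(t)$. Hence $\kappa(t)\le6B\omega(t)+5Bt\le11B\omega(t)$.

Next consider the regression. Fix $\theta\in\mathbb R^M$, and put $\eta=1/(3k)$, $\epsilon_i=z_i-\theta_i^\top a_i$, and $\delta_i=z_i-\theta^\top a_i$. For $k\ge2$, the function $\Phi$ obeys the standard smoothness inequality

$$\Phi(v+a)\le\Phi(v)+\nabla\Phi(v)^\top a+\tfrac12(k-1)|a|_k^2.$$

Also $|a_i|_k^2\le M^{2/k}<3$. Thus $\Psi(v)=\Phi(v)-\theta^\top v$ satisfies

$$\Psi(v_{i+1})-\Psi(v_i)\le\eta\epsilon_i(\delta_i-\epsilon_i)+\tfrac12\eta\epsilon_i^2\le\eta(\delta_i^2-\epsilon_i^2/4).$$

Since $\Psi(0)=0$ and $\Psi\ge-|\theta|_1^2/2$, we get $\sum\epsilon_i^2\le4\sum\delta_i^2+6k|\theta|_1^2$.

At a total variation cost tending to zero, we may take the three blocks to be independent and the $N_1\asymp n/b$ kept proposals to be iid. Put $f=(q-\rho_{\bar\theta})/\bar\rho$. Taking expectations, and using convexity and $\bar\rho\le m\le B\bar\rho$, gives

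$$E\|f\|^2\le B^2\{4\|(q-\rho_\theta)/\bar\rho\|^2+6k|\theta|_1^2/N_1\}.$$

Given $\nu$, obtain $\theta$ by moving the mass of $Z\nu$ to the nearest indices $\xi_j$. Then, with $C$ independent of $n$ and $\nu$,

$$(E\|f\|^2)^{1/2}\le CZ\{\Delta(\nu)+n^{-1/2}(\log n)^{3/2}|\nu|\}.\tag{A.6}$$

It remains to bound the error of the last step. For $h\in L^2(\bar\rho)$ and $j\ge1$, conditioning on $x_i$ and $x_{i+j-1}$ gives $|\mathrm{cov}\{h(y_i),h(y_{i+j})\}|\le(1-\gamma)^{j-1}\|h\|^2$. A block average of $h$ therefore has variance at most $3\|h\|^2/(\gamma N)$. Similarly, $E\|\tilde\rho/\bar\rho-1\|^2\le2B/(\gamma N)$.

Let $G=\{\tilde\rho\ge\bar\rho/2\}$. For each $y$, the coupling and Chernoff's bound within each class give

$$\mathrm{pr}(y\notin G)\le b\exp\{-\lfloor N/b\rfloor/(8B)\}+n\beta(b-1)=o(1/n).$$

So all proposals of the third block lie in $G$ with probability tending to one. On this event, $\check Z-Z$ is the block average of $fr$ minus $\bar Ef$, where now $r=1_G\,\bar\rho/\tilde\rho$. We have $r\le2$ and $|r-1|\le2|\tilde\rho/\bar\rho-1|$.

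Given the first two blocks, this difference has mean at most $\|f\|\,\|r-1\|$ in absolute value and variance at most $12\|f\|^2/(\gamma N)$. Together with (A.6), this proves the error bound. Finally, $\inf_\nu\Delta(\nu)$ is the distance from $p/\bar\rho$ to the closed span. If it is zero, the error bound is $o_P(n^{-1/2})$. Otherwise $\kappa(t)\ge c\sqrt t$. $\square$

**Proof of Lemma 4:** The lower bound follows from Theorem 4(c). For the upper bound take $V=I$, and let $H_\alpha$ be the Hermite polynomials that are orthonormal for $p$. Expand $u\in\mathcal U(t)$ and $w=p/\bar\rho$ in the basis $H_\alpha(y/\sqrt{1+\sigma^2})$ of $L^2(\bar\rho)$. The Hermite generating function gives $|w_\alpha|\le\{\sigma^2/(1+\sigma^2)\}^{|\alpha|/2}$. By Mehler's formula,

$$g(x):=\int u\rho_x\,dy=\sum_\alpha(1+\sigma^2)^{-|\alpha|/2}u_\alpha H_\alpha(x).$$

Since $E_p|g|\le t$ and $E_pg^2\le t$, the $L^{4/3}(p)$ norm of $g$ is at most $t^{3/4}$. For $k\ge1$, put $h_k=\sum_{|\alpha|\le k}(1+\sigma^2)^{|\alpha|/2}w_\alpha H_\alpha$. By Gaussian hypercontractivity, its $L^4(p)$ norm is at most $3^{k/2}$ times its $L^2(p)$ norm, and hence at most $C^k$. Therefore

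$$\Big|\int up\,dy\Big|\le|E_p(gh_k)|+\sqrt t\,\Big(\sum_{|\alpha|>k}w_\alpha^2\Big)^{1/2}\le C^kt^{3/4}+C\exp(-c'k)\sqrt t.$$

Take $k$ to be the integer part of a sufficiently small multiple of $\log(1/t)$. $\square$

## REFERENCES

- Albert, J. H., and Chib, S. (1993), "Bayesian Analysis of Binary and Polychotomous Response Data," *Journal of the American Statistical Association*, 88, 669–679.
- Azaïs, R., Delyon, B., and Portier, F. (2018), "Integral Estimation Based on Markovian Design," *Advances in Applied Probability*, 50, 833–857.
- Block, A., and Shetty, A. (2026), "Partition Function Estimation Under Bounded f-Divergence," arXiv:2602.23535.
- Cai, T. T., and Low, M. G. (2015), "A Framework for Estimation of Convex Functions," *Statistica Sinica*, 25, 423–456.
- Delyon, B., and Portier, F. (2016), "Integral Approximation by Kernel Smoothing," *Bernoulli*, 22, 2177–2208.
- Donoho, D. L., and Liu, R. C. (1991), "Geometrizing Rates of Convergence, II," *The Annals of Statistics*, 19, 633–667.
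- Fan, K. (1953), "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.
- Ghosal, S., and van der Vaart, A. W. (2001), "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *The Annals of Statistics*, 29, 1233–1263.
- Henmi, M., Yoshida, R., and Eguchi, S. (2007), "Importance Sampling via the Estimated Sampler," *Biometrika*, 94, 985–991.
- Jarner, S. F., and Hansen, E. (2000), "Geometric Ergodicity of Metropolis Algorithms," *Stochastic Processes and Their Applications*, 85, 341–361.
- Juditsky, A. B., and Nemirovski, A. S. (2009), "Nonparametric Estimation by Convex Programming," *The Annals of Statistics*, 37, 2278–2300.
- Kiefer, J., and Wolfowitz, J. (1956), "Consistency of the Maximum Likelihood Estimator in the Presence of Infinitely Many Incidental Parameters," *The Annals of Mathematical Statistics*, 27, 887–906.
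- Kivinen, J., Warmuth, M. K., and Hassibi, B. (2006), "The p-Norm Generalization of the LMS Algorithm for Adaptive Filtering," *IEEE Transactions on Signal Processing*, 54, 1782–1793.
- Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., and Tan, Z. (2003), "A Theory of Statistical Models for Monte Carlo Integration" (with discussion), *Journal of the Royal Statistical Society, Series B*, 65, 585–618.
- Lindsay, B. G. (1983), "The Geometry of Mixture Likelihoods: A General Theory," *The Annals of Statistics*, 11, 86–94.
- Nummelin, E., and Tuominen, P. (1982), "Geometric Ergodicity of Harris Recurrent Markov Chains With Applications to Renewal Theory," *Stochastic Processes and Their Applications*, 12, 187–202.
- Oates, C. J., Girolami, M., and Chopin, N. (2017), "Control Functionals for Monte Carlo Integration," *Journal of the Royal Statistical Society, Series B*, 79, 695–718.
- Owen, A., and Zhou, Y. (2000), "Safe and Effective Importance Sampling," *Journal of the American Statistical Association*, 95, 135–143.
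- Portier, F., and Segers, J. (2019), "Monte Carlo Integration With a Growing Number of Control Variates," *Journal of Applied Probability*, 56, 1168–1186.
- Roberts, G. O., and Rosenthal, J. S. (1997), "Geometric Ergodicity and Hybrid Markov Chains," *Electronic Communications in Probability*, 2, 13–25.
- Roberts, G. O., and Tweedie, R. L. (1996), "Geometric Convergence and Central Limit Theorems for Multidimensional Hastings and Metropolis Algorithms," *Biometrika*, 83, 95–110.
- Rudolf, D., and Sprungk, B. (2020), "On a Metropolis-Hastings Importance Sampling Estimator," *Electronic Journal of Statistics*, 14, 857–889.
- Schuster, I., and Klebanov, I. (2021), "Markov Chain Importance Sampling: A Highly Efficient Estimator for MCMC," *Journal of Computational and Graphical Statistics*, 30, 260–268.
- Tan, Z. (2004), "On a Likelihood Approach for Monte Carlo Integration," *Journal of the American Statistical Association*, 99, 1027–1036.
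- Tan, Z. (2006), "Monte Carlo Integration With Acceptance-Rejection," *Journal of Computational and Graphical Statistics*, 15, 735–752.
- Tan, Z. (2008), "Monte Carlo Integration With Markov Chain," *Journal of Statistical Planning and Inference*, 138, 1967–1980.
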